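\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\Y}{\boldsymbol{Y}^{(n)}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[1]{\langle#1\rangle}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{Uncertainty Quantification for Deep Learning\\ Through a Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

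\begin{abstract}
Deep networks estimate composite functions at rates determined by each stage of the composition separately. Much less is known about the limits of \emph{inference} for such functions. We determine these limits for $f=g\circ h$, where $h$ is an $\alpha$-H\"older map from $p$ inputs to $d\le p$ features and $g$ is $\beta$-H\"older. For all $\alpha,\beta$ and every width $d$, including $d=1$, we find the minimax rate for the squared $L^2$-norm. Outside two critical cases, the rate is exact up to constants and we also obtain the smallest diameter of an honest confidence ball. The answers are the classical ones with $d$ replaced by the effective width
$d^*=\min\{p,\max(2p/\alpha,\,d+p/\alpha)\}$.
In particular, one unknown Lipschitz link can leave the estimation rate unchanged and yet rule out all adaptation of confidence sets. For $p\ge5$ it moves the threshold for efficient inference from $\alpha=p/4$ to $\alpha=p/2$. This threshold is sharp for Bayesian deep learning. Above it, a sparse deep ReLU posterior satisfies a uniform Bernstein--von Mises theorem for averages of smooth transformations of $f$. Below it, no prior does so for any nonlinear transformation.
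\end{abstract}

\section{Introduction}

A leading statistical explanation for the success of deep learning is that regression functions are compositions. A few features are extracted from many inputs, and the response depends on the inputs only through these features. Sparse deep ReLU networks estimate such functions at nearly the minimax rate \citep{sh}, and the exponent is that of the hardest stage. Bayesian networks attain near-minimax rates without knowing the smoothness \citep{pr} or the compositional structure \citep{ce}. None of these results says how well the error of the fit can be assessed from the data.

\citet{wr} took up this question through the Bernstein--von Mises (BvM) phenomenon. For a spike-and-slab deep ReLU prior and an $\alpha$-H\"older regression function on $[0,1]^p$, they gave BvM theorems for the average and for the squared $L^2$-norm. The second functional is the key to goodness-of-fit tests and confidence balls, and their theorem for it requires $\alpha>p/2$. Equivalently, the function must be estimable faster than $n^{-1/4}$. The same rate appears in frequentist inference with deep networks \citep{flm}.

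Over H\"older balls this requirement can be avoided. The squared norm is efficiently estimable as soon as $\alpha>p/4$ \citep{br,dn}, and confidence balls can adapt over a range of smoothness levels \citep{cl,rv}. These methods sum squared coefficients in a known basis. At the other extreme, $n^{-1/4}$ cannot be avoided if nothing is assumed except the accuracy of a pilot estimator \citep{bkw}. Composite functions lie in between: they have an economical basis, but it depends on features that must be learned.

We determine what this costs when the features pass through one bottleneck of arbitrary width $d$. For inference, the bottleneck behaves as if it had a larger width $d^*$, which depends on the smoothness of the features and has three regimes. In one regime, detecting that a function is nonzero can be as hard as estimating it. As a consequence, when $p\ge5$, the condition $\alpha>p/2$ of \citet{wr} cannot be relaxed by any prior once the H\"older function is seen through an unknown Lipschitz link, apart from the boundary case $\alpha=p/2$.

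The closest earlier work on composite functions concerns estimation. \citet{jlt} treated $d=1$ in the supremum norm, and \citet{bb} treated general compositions in $L^2$ by model selection. Our upper bound combines their idea of indexing linear spaces by a net of inner functions with the estimator of \citet{lm}, and adds a multiscale decomposition. The lower bounds use the second moment method \citep{is}. Independent bumps at a single scale do not give the right answer here, and we use a multiscale random feature map instead. Its analysis borrows an idea from moment bounds for local times \citep{berman}. For credible balls of neural networks, \citet{fs} prove coverage at known smoothness. \citet{ohn} obtains honest adaptive balls, also for compositions, after excluding functions that violate a polishing condition. Our results describe what is possible when no function is excluded.

We work with two models. Minimax rates are derived in the white noise model
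\begin{equation}\label{eq:wn}
dY(x)=f(x)\,dx+n^{-1/2}\,dW(x),\qquad x\in[0,1]^p,
\end{equation}
where $\norm{\cdot}$ and $\ip{\cdot,\cdot}$ refer to $L^2[0,1]^p$ and $W(f)=\int f\,dW$. Posterior distributions are studied in the regression model
\begin{equation}\label{eq:reg}
Y_i=f_0(x_i)+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}N(0,1),\qquad x_i\in[0,1]^p,
\end{equation}
with data $\Y=(Y_1,\dots,Y_n)'$, empirical norm $\norm{\cdot}_n$ and inner product $\ip{\cdot,\cdot}_n$. There we consider
\begin{equation}\label{eq:Psi}
\Psi_\varphi(f)=\frac1n\sum_{i=1}^n\varphi(f(x_i)),\qquad \varphi\in C^3(\R),\quad\norm{\varphi''}_\infty<\infty .
\end{equation}
Together these functionals describe the distribution of the values of $f$. The choices $\varphi(z)=z$ and $\varphi(z)=z^2$ are those of \citet{wr}.

\begin{definition}\label{def:bvm}
Let $\hat\Psi=\Psi_\varphi(f_0)+\ip{\varphi'(f_0),\epsilon}_n$ and $V_0=\norm{\varphi'(f_0)}_n^2$, and let $\mathrm{BL}$ be the bounded Lipschitz distance. A sequence of priors satisfies the BvM theorem for $\Psi_\varphi$ uniformly over a class $\G$ if
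\[
\sup_{f_0\in\G}\E_{f_0}\,\mathrm{BL}\Big(\Pi\big[\sqrt n(\Psi_\varphi(f)-\hat\Psi)\in\cdot\mid\Y\big],\,N(0,V_0)\Big)\to0 .
\]
\end{definition}

Section \ref{sec:setup} introduces the function class and the prior. Section \ref{sec:rates} contains the main theorem and its consequence for confidence sets. Section \ref{sec:bvm} treats BvM theorems, and Section \ref{sec:disc} is a discussion. Complete proofs are in the Supplemental Material.

\section{Composite Functions and Deep ReLU Networks}\label{sec:setup}

For a function on a Euclidean space, the H\"older norm $\norm{\cdot}_\alpha$ is the smallest number that bounds all partial derivatives of order at most $\lceil\alpha\rceil-1$ and the $(\alpha+1-\lceil\alpha\rceil)$-H\"older constants of those of top order. Thus $\alpha=1$ means bounded and Lipschitz. For $1\le d\le p$ and $\alpha,\beta,R>0$, let
\[
\G=\G(\alpha,\beta,d)=\big\{g\circ h\text{ on }[0,1]^p:\ h:\R^p\to\R^d,\ \max_k\norm{h_k}_\alpha\le R,\ \norm{g}_\beta\le R\big\}.
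\]
Every feature may depend on every input. With $\alpha^*=\alpha(\beta\wedge1)$, the minimax rate for estimating $f\in\G$ is
\begin{equation}\label{eq:xi}
\xi_n=n^{-\alpha^*/(2\alpha^*+p)}\vee n^{-\beta/(2\beta+d)},
\end{equation}
and sparse deep ReLU networks attain it up to logarithms \citep{sh}.

\subsection{Spike-and-Slab Priors with a Random Output Layer}\label{sec:prior}

We start from the adaptive prior of \citet{pr} on ReLU networks $f^{DL}$, with depth $L=\lceil\log^2n\rceil$. Each hidden layer has $12pN$ units, where $\pi(N)\propto\lambda_N^N/N!$ for $N\ge1$. The number $s$ of nonzero parameters has $\pi(s\mid N)\propto e^{-\lambda_ss}$. Here $\lambda_N,\lambda_s>0$ are fixed. All patterns of $s$ nonzero parameters are equally likely, and their values are independent and uniform on $[-1,1]$.

We put one more ReLU layer on top. Let $K=\lceil n^{1/4}\rceil$, let $z_0<\dots<z_K$ be equally spaced from $-R-2$ to $R+2$, and let $w\sim N(0,I_{K+1})$ be independent of $f^{DL}$. Let $U$ be linear between the knots and constant outside $[z_0,z_K]$, with
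$U(z_0)=w_0$ and $U(z_k)-U(z_{k-1})=w_k/\sqrt K$. The prior $\Pi$ is the law of
\begin{equation}\label{eq:prior}
f=\Lambda\circ f^{DL},\qquad \Lambda(z)=z+n^{-1/4}U(z).
\end{equation}
It does not depend on $\alpha$, $\beta$, $d$ or the functional.

\subsection{A Connection between Bottlenecks and Chirps}

Two informal examples explain the rates below.

\paragraph{Example 1} Take $d=1$ and $g(z)=\delta^\beta\cos(z/\delta)$ with $\delta$ small. Then $f=\delta^\beta\cos(h/\delta)$ is a multivariate \emph{chirp}; see \citet{cch} for the detection of chirps in one variable. To correlate the data with $f$, one needs $h$ to within $\delta$. There are about $\exp(\delta^{-p/\alpha})$ candidates, so an exhaustive search detects $f$ when $n\delta^{2\beta}\gg\delta^{-p/\alpha}$. One can also ignore the structure and sum the squares of $\delta^{-p}$ Fourier coefficients. This works when $n\delta^{2\beta}\gg\delta^{-p/2}$.

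\paragraph{Example 2} Let $g$ consist of $\delta^{-d}$ bumps of width $\delta$ and height $\pm\delta^\beta$. Their preimages under $h$ are thin curved tubes. If $h$ is known, a chi-square test needs $n\delta^{2\beta}\gg\delta^{-d/2}$. Maximizing the statistic over all candidates for $h$ raises the requirement to $\delta^{-(d+p/\alpha)/2}+\delta^{-p/\alpha}$.

\medskip
The better of searching and ignoring the structure therefore needs $n\delta^{2\beta}\gg\delta^{-d^*/2}$, where
\begin{equation}\label{eq:dstar}
d^*=p\wedge\bar d,\qquad \bar d=\max\Big(\frac{2p}\alpha,\ d+\frac p\alpha\Big).
\end{equation}
\begin{center}
\begin{tabular}{lcl}
\toprule
Regime & $d^*$ & What limits inference\\
\midrule
$\alpha\le2$ or $d+p/\alpha\ge p$ & $p$ & the input dimension\\
$2<\alpha\le p/d$ & $2p/\alpha$ & the search for the features\\
$p/\alpha<\min(d,p-d)$ & $d+p/\alpha$ & the search and the width jointly\\
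\bottomrule
\end{tabular}
\end{center}
These calculations concern two particular procedures. One could also learn $h$ from coarse to fine, or scan for local frequencies in small windows. Most of our work goes into proving that no procedure does better.

\section{Minimax Rates}\label{sec:rates}

In this section we observe \eqref{eq:wn}. Define
\begin{equation}\label{eq:rho}
\rho_n=n^{-2\alpha^*/(4\alpha^*+p)}\vee n^{-2\beta/(4\beta+d^*)} .
\end{equation}
We call $(\alpha,\beta,d)$ \emph{regular} if $\bar d\ne p$ and $\bar d\neq p\beta/\alpha$. The excluded cases are ties between two competing terms.

\subsection{Squared $L^2$-norm Functional}

\begin{theorem}\label{thm:main}
Let $1\le d\le p$ and $\alpha,\beta,R>0$, with $(\alpha,\beta,d)$ regular. There are constants $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}[label=(\roman*)]
\item There is an estimator $\tilde\Psi$ with
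\[
\sup_{f\in\G}\E_f\Big|\tilde\Psi-\norm f^2-\frac{2W(f)}{\sqrt n}\Big|\le C\rho_n^2 .
\]
\item Every estimator $T$ satisfies $\sup_{f\in\G}\E_f|T-\norm f^2|\ge c\,(n^{-1/2}+\rho_n^2)$.
\end{enumerate}
The minimax risk is therefore of exact order
\[
n^{-1/2}+n^{-4\alpha^*/(4\alpha^*+p)}+n^{-4\beta/(4\beta+d^*)} .
\]
If $(\alpha,\beta,d)$ is not regular, then for every $\eta>0$ statements (i) and (ii) hold with $\rho_n$ replaced by $n^\eta\rho_n$ and $n^{-\eta}\rho_n$, respectively.
\end{theorem}
\begin{proof}
See Section \ref{sec:pf-main}. The estimator maximizes a debiased projection norm over a finite family of subspaces. The lower bound uses the signals of Examples 1 and 2 with a feature map that is random at every scale.
\end{proof}

When $\alpha^*>p/4$ and $\beta>d^*/4$, part (i) shows that $\sqrt n(\tilde\Psi-\norm f^2)$ is asymptotically $N(0,4\norm f^2)$, uniformly over $\G$. If $\alpha^*<p/4$ or $\beta<d^*/4$, no estimator is uniformly $\sqrt n$-consistent. In \eqref{eq:xi} the second term involves only $\beta$ and $d$. In \eqref{eq:rho} it also involves the dimension and smoothness of the first stage.

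\begin{remark}
For $\alpha\ge1$, a composition of $\alpha$-H\"older maps is $\alpha$-H\"older. Hence, for $\alpha,\beta\ge1$, the theorem also covers compositions of any fixed depth whose layers are $\alpha$-smooth and at least $d$ wide up to a bottleneck of width $d$, and $\beta$-smooth after it.
\end{remark}

\subsection{Confidence Balls}

By adding and subtracting an independent white noise, we can split \eqref{eq:wn} into two independent observations with $n/2$ in place of $n$.

\begin{theorem}\label{thm:balls}
Let $(\alpha,\beta,d)$ be regular and $0<\eta<1/3$. There are constants $c,C>0$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $L^2$-valued estimator $\hat f$ based on the first observation there is a data-driven radius $\hat r$ such that, for all $f\in\G$,
\[
\P_f(\norm{f-\hat f}\le\hat r)\ge1-\eta,\qquad \E_f\hat r^2\le C\big(\E_f\norm{\hat f-f}^2+\rho_n^2\big).
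\]
\item If random sets $C_n$ satisfy $\inf_{f\in\G}\P_f(f\in C_n)\ge1-\eta$, then at $f=0$
\[
\liminf_{n\to\infty}\P_0(\operatorname{diam}C_n\ge c\rho_n)\ge1-3\eta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:pf-balls}. Following \citet{rv}, we estimate the loss of $\hat f$ from the second observation.
\end{proof}

Part (i) applies, for instance, to the posterior mean of any deep network. Part (ii) applies to credible sets with any inflation.

\begin{remark}\label{rem:noadapt}
If $\beta\le1$ and $2<\alpha\le p/d$, the parameters are regular and $\rho_n=\xi_n$. An honest confidence set must then have diameter of the order of the worst-case estimation error, even at $f=0$. For $d=\beta=1$ and $2<\alpha\le p$, this error is $n^{-\alpha/(2\alpha+p)}$, exactly as for the $\alpha$-H\"older ball. Over that ball, honest sets can shrink to $n^{-2\alpha/(4\alpha+p)}$. The link costs nothing in estimation, but it removes the whole range of adaptation.
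\end{remark}

\section{Adaptive Priors and Semi-parametric BvM's}\label{sec:bvm}

We return to the regression model \eqref{eq:reg}. The first result shows that the random output layer calibrates all functionals \eqref{eq:Psi} whenever $\xi_n=o(n^{-1/4})$.

\begin{theorem}\label{thm:bvm}
Assume $\alpha^*>p/2$ and $\beta>d/2$. For every $\varphi$ as in \eqref{eq:Psi}, the prior \eqref{eq:prior} satisfies the BvM theorem for $\Psi_\varphi$ uniformly over $\G(\alpha,\beta,d)$ and over all designs in $[0,1]^p$.
\end{theorem}
\begin{proof}
See Section \ref{sec:pf-bvm}. We use the Laplace transform method of \citet{cr} and, as in \citet{wr}, change the measure in the top layer only. Perturbing $\Lambda$ moves $f$ in the direction $\varphi'(f)$. \citet{qlc} use a related device to debias frequentist estimators.
\end{proof}

The lower bound behind Theorem \ref{thm:main} gives an obstruction that applies to all priors.

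\begin{theorem}\label{thm:nobvm}
Let the $x_i$ be independent and uniform on $[0,1]^p$. Assume $\alpha^*<p/4$ or $\beta<d^*/4$, and let $\varphi$ in \eqref{eq:Psi} be non-affine on $(-R,R)$. Then no sequence of priors satisfies the BvM theorem for $\Psi_\varphi$ uniformly over $\G(\alpha,\beta,d)$.
\end{theorem}
\begin{proof}
See Section \ref{sec:pf-nobvm}. The posterior median would separate two hypotheses that cannot be separated.
\end{proof}

For $d=\beta=1$ and $p\ge5$, we have $d^*>4$ exactly when $\alpha<p/2$. The two theorems then meet.

\begin{corollary}\label{cor:sharp}
Let $p\ge5$, with the design and $\varphi$ as in Theorem \ref{thm:nobvm}. Over the class $\G(\alpha,1,1)$ of Lipschitz transforms of $\alpha$-H\"older functions, the prior \eqref{eq:prior} satisfies the uniform BvM theorem for $\Psi_\varphi$ if $\alpha>p/2$. No sequence of priors does if $\alpha<p/2$.
\end{corollary}

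\begin{remark}
Theorem \ref{thm:nobvm} concerns the efficient limit in Definition \ref{def:bvm}, uniformly over the class. It does not exclude a BvM theorem at a particular $f_0$. Nor does it exclude wider intervals: with known noise variance, $\norm{\Y}_n^2-1$ estimates $\norm{f_0}_n^2$ with variance $(4\norm{f_0}_n^2+2)/n$.
\end{remark}

\section{Discussion}\label{sec:disc}

We have found the limits of $L^2$ inference for functions that factor through a bottleneck of any width. Learning the features widens the bottleneck from $d$ to $d^*$. When the outer function is rough and the features are smooth but complex, the usual advantage of inference over estimation disappears. The $n^{-1/4}$ condition is then a property of the problem, and a sparse deep posterior reaches the resulting threshold adaptively.

Several questions remain open. In the two irregular cases we obtain only the exponent, and Corollary \ref{cor:sharp} leaves out $\alpha=p/2$. The estimator in Theorem \ref{thm:main} uses the parameters of the class and an exhaustive search, so it is a benchmark and not an algorithm. For general $(\alpha,\beta,d)$ there is a gap between Theorems \ref{thm:bvm} and \ref{thm:nobvm}, and we do not know whether a natural network prior closes it. Finally, our lower bounds apply to every deeper class that contains $\G$, but we have not determined the rate for several bottlenecks with different smoothness levels.

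\begin{thebibliography}{99}\small
\bibitem[Balakrishnan et~al.(2023)]{bkw} Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\bibitem[Baraud and Birg\'e(2014)]{bb} Baraud, Y. and Birg\'e, L. (2014). Estimating composite functions by model selection. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 285--314.
\bibitem[Berman(1973)]{berman} Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. \emph{Indiana Univ. Math. J.} 23, 69--94.
\bibitem[Bickel and Ritov(1988)]{br} Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\bibitem[Cai and Low(2006)]{cl} Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. \emph{Ann. Statist.} 34, 202--228.
\bibitem[Cand\`es et~al.(2008)]{cch} Cand\`es, E. J., Charlton, P. R. and Helgason, H. (2008). Detecting highly oscillatory signals by chirplet path pursuit. \emph{Appl. Comput. Harmon. Anal.} 24, 14--40.
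\bibitem[Castillo and Egels(2024)]{ce} Castillo, I. and Egels, P. (2024). Posterior and variational inference for deep neural networks with heavy-tailed weights. arXiv:2406.03369.
\bibitem[Castillo and Rousseau(2015)]{cr} Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} 43, 2353--2383.
\bibitem[Donoho and Nussbaum(1990)]{dn} Donoho, D. L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. \emph{J. Complexity} 6, 290--323.
\bibitem[Farrell et~al.(2021)]{flm} Farrell, M. H., Liang, T. and Misra, S. (2021). Deep neural networks for estimation and inference. \emph{Econometrica} 89, 181--213.
\bibitem[Franssen and Szab\'o(2022)]{fs} Franssen, S. and Szab\'o, B. (2022). Uncertainty quantification for nonparametric regression using empirical Bayesian neural networks. Preprint.
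\bibitem[Ingster and Suslina(2003)]{is} Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Juditsky et~al.(2009)]{jlt} Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. \emph{Ann. Statist.} 37, 1360--1404.
\bibitem[Kolmogorov and Tikhomirov(1961)]{kt} Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. \emph{Amer. Math. Soc. Transl. (2)} 17, 277--364.
\bibitem[Laurent and Massart(2000)]{lm} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.
\bibitem[Ohn(2026)]{ohn} Ohn, I. (2026). Adaptive deep credible sets. arXiv:2612.34116.
\bibitem[Polson and Ro\v{c}kov\'a(2018)]{pr} Polson, N. G. and Ro\v{c}kov\'a, V. (2018). Posterior concentration for sparse deep learning. \emph{NeurIPS} 31.
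\bibitem[Qiu et~al.(2021)]{qlc} Qiu, H., Luedtke, A. and Carone, M. (2021). Universal sieve-based strategies for efficient estimation using machine learning tools. \emph{Bernoulli} 27, 2300--2336.
\bibitem[Robins and van~der~Vaart(2006)]{rv} Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34, 229--253.
\bibitem[Schmidt-Hieber(2020)]{sh} Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 1875--1897.
\bibitem[Wang and Ro\v{c}kov\'a(2020)]{wr} Wang, Y. and Ro\v{c}kov\'a, V. (2020). Uncertainty quantification for sparse deep learning. \emph{AISTATS}. arXiv:2002.11815.
\end{thebibliography}

\newpage
\section{Supplemental Material}

\subsection{Rudiments}

Constants $c,C$ and those implied by $\lesssim$ may change from line to line. They do not depend on $n$, on the resolution levels or on the function in $\G$. We write
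\[
m=p/\alpha,\qquad\kappa=\tfrac12\max(p/\alpha^*,\,d^*/\beta),
\]
so that $\bar d=m+(d\vee m)$ and $\rho_n=n^{-1/(2+\kappa)}$. A prime on a random object denotes an independent copy. We use three standard facts.

\paragraph{Rescaling} If $\max_k\norm{h_k}_\alpha\le C$ and $\norm g_\beta\le C$, then $c\,g\circ h\in\G$ for all small enough $c>0$. Indeed, replace $h$ by $ah$ and $g$ by $c\,g(\cdot/a)$, with $a=1\wedge(R/C)$.

\paragraph{Nets} Consider a ball of periodic $\gamma$-H\"older functions of $k$ variables. For each $b\ge1$ there is a set of at most $\exp(Cb^k)$ trigonometric polynomials, of degree at most $Cb$ and $\gamma$-H\"older norm at most $C$, that approximates every member of the ball uniformly to within $Cb^{-\gamma}$. To obtain it, apply the de la Vall\'ee-Poussin operator of order $\lceil b\rceil$ and take a maximal $b^{-\gamma}$-separated subset of the image. Its size is bounded by the entropy estimate of \citet{kt}.

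\paragraph{Mixtures} Let $f$ be a random function, and let $\bar\P$ be the law of \eqref{eq:wn} averaged over $f$. Then $\E_0(d\bar\P/d\P_0)^2=\E\exp(n\ip{f,f'})$. If this is at most $1+\eta$, the total variation distance between $\bar\P$ and $\P_0$ is at most $\sqrt\eta/2$.

\subsection{Preparations for the Upper Bounds}

A \emph{chain} is a list $\mV_1,\dots,\mV_S$ of finite families of subspaces of $L^2[0,1]^p$, with numbers $D_s,E_s\ge1$ such that $\log|\mV_s|\le E_s$ and every space in $\mV_s$ has dimension at most $D_s$. Put
\[
\mV=\{V_1+\dots+V_S:V_s\in\mV_s\},\qquad \bar E_s=\sum_{i\le s}E_i,\qquad \Gamma=\sum_{s=1}^S\Big(\sqrt{D_s\bar E_s}+\bar E_s\Big).
\]
Let $P_V$ denote orthogonal projection onto $V$.

\begin{lemma}\label{lem:est}
The estimator $\tilde\Psi=\max_{V\in\mV}\{\norm{P_VY}^2-\dim(V)/n\}$ satisfies, for every $f\in L^2$,
\[
\E_f\Big|\tilde\Psi-\norm f^2-\frac{2W(f)}{\sqrt n}\Big|\lesssim\min_{V\in\mV}\norm{f-P_Vf}^2+\frac\Gamma n .
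\]
\end{lemma}
\begin{proof}
Let $r_V=f-P_Vf$ and $Q_V=\norm{P_VW}^2-\dim V$. Then
\[
\norm{P_VY}^2-\frac{\dim V}n-\norm f^2-\frac{2W(f)}{\sqrt n}=-\norm{r_V}^2-\frac{2W(r_V)}{\sqrt n}+\frac{Q_V}n .
\]
Put $Z=\max_VW(r_V)^2/\norm{r_V}^2$, with $0/0=0$. The sum of the first two terms on the right lies between $-2\norm{r_V}^2-Z/n$ and $Z/n$. The absolute error is therefore at most
\[
2\min_V\norm{r_V}^2+\big(Z+\max_V|Q_V|\big)/n .
\]
As a maximum of at most $e^{\bar E_S}$ squared standard normals, $Z$ has $\E Z\lesssim\bar E_S$.

For $V=V_1+\dots+V_S$, let $V^{(s)}$ be the orthogonal complement of $V_1+\dots+V_{s-1}$ in $V_1+\dots+V_s$. Then $Q_V=\sum_sQ_{V^{(s)}}$. There are at most $e^{\bar E_s}$ possible spaces $V^{(s)}$, each of dimension at most $D_s$. The bound $\P(|\chi^2_D-D|\ge2\sqrt{Dx}+2x)\le2e^{-x}$ of \citet{lm} and a union bound give $\E\max|Q_{V^{(s)}}|\lesssim(D_s\bar E_s)^{1/2}+\bar E_s$. Summing over $s$ finishes the proof.
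\end{proof}

\begin{lemma}\label{lem:chain}
Let $(\alpha,\beta,d)$ be regular and $0<\rho\le1$. There is a chain with $\Gamma\lesssim\rho^{-\kappa}$ such that every $f\in\G$ is within $C\rho$ of some $V\in\mV$.
\end{lemma}
\begin{proof}
Only the values of $h$ on $[0,1]^p$ and of $g$ on $[-R,R]^d$ matter. After multiplying by smooth cutoffs and periodizing, we may take both to be periodic with bounded H\"older norms.

\emph{The case $\bar d>p$.} By the chain rule, $f$ has bounded H\"older norm of order $\alpha^*\wedge\beta$. Use the single space of trigonometric polynomials of degree $C\rho^{-1/(\alpha^*\wedge\beta)}$. Then $\Gamma\lesssim\rho^{-p/(2(\alpha^*\wedge\beta))}=\rho^{-\kappa}$.

From now on $\bar d<p$, so $d^*=\bar d$. Let $J\ge0$ be the least integer with $2^{-J\beta}\le\rho$. For $0\le j\le J$ choose $g^j$ and $h^j$ from the nets so that
\[
\norm{g-g^j}_\infty\lesssim2^{-j\beta},\qquad\norm{h-h^j}_\infty\lesssim2^{-j}.
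\]
The logarithms of the numbers of choices are $O(2^{jd})$ and $O(2^{jm})$. Also, $g^j$ lies in a fixed space of dimension $O(2^{jd})$.

\emph{The case $\beta\le1$.} Here $f=g^J\circ h^J+O(\rho)$. For fixed $h^J$, the function $g^J\circ h^J$ lies in a space of dimension $O(2^{Jd})$. This one family has $\Gamma\lesssim2^{J(d+m)/2}+2^{Jm}\lesssim2^{J\bar d/2}\lesssim\rho^{-\kappa}$.

\emph{The case $\beta>1$.} Let $T_j(x,\cdot)$ be the Taylor polynomial of $g^j$ of degree $\lceil\beta\rceil-1$ at the point $h^j(x)$. Put $T_{-1}=0$ and $\Delta_j=T_j-T_{j-1}$. For any fixed $C_0$,
\[
|T_j(x,y)-g(y)|\lesssim2^{-j\beta}\qquad\text{whenever }|y-h(x)|\le C_02^{-j}.
\]
So the polynomial $\Delta_j(x,\cdot)$ is $O(2^{-j\beta})$ on this ball. Norms on polynomials of bounded degree are equivalent, so its gradient on the ball is $O(2^{-j(\beta-1)})$.

Fix $\vartheta>0$ with $\vartheta<\beta-1$ and $\vartheta m<|\bar d-m\beta|$; regularity makes this possible. Let $c_j=2^{-\vartheta j}$ if $\bar d<m\beta$, and $c_j=2^{-\vartheta(J-j)}$ otherwise. Put
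\[
\eta_j=c_j\,2^{-J\beta}\,2^{j(\beta-1)}\le2^{-j},
\]
and choose $\tilde h^j$ from the net with $\norm{h-\tilde h^j}_\infty\lesssim\eta_j$. Since $\sum_j2^{-j(\beta-1)}\eta_j\lesssim\rho$,
\begin{equation}\label{eq:decomp}
f(x)=\sum_{j=0}^J\Delta_j(x,h(x))+O(\rho)=\sum_{j=0}^J\Delta_j(x,\tilde h^j(x))+O(\rho).
\end{equation}

Let $A_j=2^{j(d\vee m)}$ and $B_j=\eta_j^{-m}\ge2^{jm}$. The $j$th term on the right of \eqref{eq:decomp} can be placed in a family of subspaces in two ways.
\begin{enumerate}[label=(\alph*)]
\item Fix $g^j,g^{j-1},h^j,h^{j-1}$, for which there are $e^{O(A_j)}$ choices. The term is a sum of fixed functions of $x$ times monomials of bounded degree in $\tilde h^j(x)$. These monomials are trigonometric polynomials of degree $O(\eta_j^{-1/\alpha})$. So the term lies in a space of dimension $O(B_j)$.
\item Fix $h^j,h^{j-1},\tilde h^j$, for which there are $e^{O(B_j)}$ choices. The term is linear in $(g^j,g^{j-1})$. So it lies in a space of dimension $O(A_j)$.
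\end{enumerate}
Use (a) if $A_j\le B_j$ and (b) otherwise. We may then take $E_j=C(A_j\wedge B_j)$ and $D_j=C(A_j\vee B_j)$. List the families in increasing order of $E_j$. The sequence $A_j$ increases geometrically and $B_j$ decreases geometrically, so each cumulative sum in this order is at most a constant times its last term. Hence
\[
\Gamma\lesssim\sum_{j=0}^J\sqrt{A_jB_j}=2^{J\beta m/2}\sum_{j=0}^Jc_j^{-m/2}\,2^{j(\bar d-m\beta)/2}\lesssim2^{J\beta m/2}+2^{J\bar d/2}\lesssim\rho^{-\kappa}.\qedhere
\]
\end{proof}

\subsection{Preparations for the Lower Bounds}

\paragraph{A Multiscale Random Field} Let $\mD_j$ be the partition of $[0,1)^p$ into dyadic cubes of side $2^{-j}$. For $P\in\mD_j$, let $x_P$ be its center and $P^+$ the concentric open cube of twice the side. Fix a smooth $\chi:\R^p\to[0,1]$ that equals one on $[-\frac12,\frac12]^p$ and is supported in $(-1,1)^p$, and put $\chi_P(x)=\chi(2^j(x-x_P))$. For an integer $J\ge1$ and $\gamma>1$ with $\gamma\ne\alpha$, define
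\begin{equation}\label{eq:field}
X(x)=\sum_{j=0}^J\sum_{P\in\mD_j}2^{\gamma(J-j)}\big\{a_P+2^jb_P\cdot(x-x_P)\big\}\chi_P(x),
\end{equation}
where the coefficients $(a_P,b_P)$ are independent and uniform on $[-\pi,\pi]^{1+p}$. Write
\[
r=2^{-J},\qquad\delta=r^{\alpha\vee\gamma}.
\]
The cubes $P^+$ of one level have bounded overlap. So the $j$th level has derivatives of order $k$ of size $O(2^{\gamma(J-j)+kj})$, and $\alpha$-H\"older norm $O(2^{\gamma(J-j)+\alpha j})$. Summing geometric series gives
\begin{equation}\label{eq:holder}
\norm{\delta X}_\alpha+\norm{\delta\nabla X}_\infty\le C .
\end{equation}

In the next lemma, each cube may carry the coefficients of several independent copies of $X$. We write $\E_P$ for integration over the coefficients of $P$ alone, and $Q(x)$ for the cube of $\mD_J$ containing $x$.

\begin{lemma}\label{lem:moment}
Let $\mu$ be a finite measure on pairs $(x,y)$ of points of $[0,1)^p$. Let $O(x,y)\in[0,1]$ be a measurable function of $(x,y)$ and of the coefficients of those $P$ for which $P^+$ meets $Q(x)\cup Q(y)$. Suppose there are nonrandom functions $\theta_0,\dots,\theta_J$, with $\theta_J\equiv1$, and numbers $M_j$ such that for all $j$ and all $P\in\mD_j$,
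\[
\E_PO(x,y)\le\theta_j(x,y)\quad\text{for }x\in P,\qquad\int_{\{x\in P\}}\theta_j\,d\mu\le M_j .
\]
Put $S=\int O\,d\mu$ and $M=2\cdot6^p\sum_jM_j$. Then $\E e^{aS}\le(1-aM)^{-1}$ for $0\le a<1/M$.
\end{lemma}
\begin{proof}
It suffices to show that $\E S^k\le k!\,M^k$. We have $\E S\le M_0\le M$. For $k\ge1$, fix pairs $(x_i,y_i)$, $i\le k$, and put $Z=\prod_{i\le k}O(x_i,y_i)$. Mark the at most $2k$ cubes $Q(x_i)$, $Q(y_i)$. Call a cube $P$ \emph{free} if $P^+$ meets no marked cube. Then $Z$ does not involve the coefficients of a free cube.

Children of free cubes are free, and the unit cube is not free. So $[0,1)^p$ is partitioned into the maximal free cubes and the non-free cubes of $\mD_J$. Each level has at most $2k\cdot3^p$ non-free cubes, and every member of the partition has a non-free parent. Hence the partition has at most $2k\cdot6^p$ members at each level.

Let $P\in\mD_j$ be a member and $x\in P$. Then $\E[O(x,y)Z]\le\theta_j(x,y)\,\E Z$. For $j=J$ this is trivial. For $j<J$ the cube is free, and we apply $\E_P$ first. Integrating over $(x,y)$ gives $\E[SZ]\le kM\,\E Z$. Integrating over the $k$ fixed pairs gives $\E S^{k+1}\le kM\,\E S^k$.
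\end{proof}

The next lemma treats the chirps of Example 1. Here and below, a bound of the form $(1-x)^{-1}$ is asserted only when $x<1$.

\begin{lemma}\label{lem:chirp}
Let $\gamma\ne2$ and $v=\cos X$. Then $\norm v^2\to1/2$ in probability as $J\to\infty$, and for $\lambda>0$,
\[
\E\exp(\lambda\ip{v,v'})\le\big(1-C\lambda^2r^{p(\gamma\wedge2)}\big)^{-1}.
\]
\end{lemma}
\begin{proof}
Condition on $v'$; we use only $|v'|\le1$. For $Q\in\mD_J$ put
\[
O_Q=\Big|r^{-p}\int_Qv'e^{iX}\Big|^2\in[0,1],\qquad S=r^p\sum_{Q\in\mD_J}O_Q .
\]

\emph{Step 1: the finest phases.} Split $\mD_J$ into $2^p$ classes according to the parities of the coordinates of the cubes. Then $Q^+$ meets no other cube in the class of $Q$. Fix a class $\mathcal C$ and condition on all coefficients except $(a_Q)_{Q\in\mathcal C}$. For $Q\in\mathcal C$ we have $\int_Qvv'=\mathrm{Re}(e^{ia_Q}\zeta_Q)$, where $\zeta_Q$ is now fixed and $|\zeta_Q|^2=r^{2p}O_Q$. These terms are independent, centered and bounded by $|\zeta_Q|$. Convexity of the exponential and Hoeffding's lemma give
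\begin{equation}\label{eq:hoeff}
\E e^{\lambda\ip{v,v'}}\le2^{-p}\sum_{\mathcal C}\E\exp\Big(2^p\lambda\sum_{Q\in\mathcal C}\int_Qvv'\Big)\le\E\exp\big(4^p\lambda^2r^pS\big).
\end{equation}
The same conditioning shows that $\sum_{Q\in\mathcal C}\int_Q\cos2X$ has mean zero and variance at most $r^p$. This proves the claim about $\norm v^2=\frac12+\frac12\int\cos2X$.

\emph{Step 2: the slopes.} Let $Q\subset P\in\mD_j$ and $\sigma=2^{\gamma(J-j)+j}$. Since $\chi_P=1$ on $Q$, we have $X(x)=\sigma b_P\cdot(x-x_P)+X_0(x)$ there, with $X_0$ not involving $b_P$. Extend the integral over $b_P$ to $\R^p$ and apply Plancherel's identity:
\[
\E_PO_Q\le\frac{r^{-2p}}{(2\pi)^p}\int_{\R^p}\Big|\int_Qv'e^{iX_0}e^{i\sigma b\cdot x}\,dx\Big|^2db\le(\sigma r)^{-p}=2^{-(\gamma-1)(J-j)p}.
\]
Apply Lemma \ref{lem:moment} with $O(x,y)=O_{Q(x)}$ and $\mu$ the uniform distribution on the diagonal. We may take $M_j=2^{-jp}2^{-(\gamma-1)(J-j)p}=r^p2^{(2-\gamma)(J-j)p}$. As $\gamma\ne2$, this gives $r^pM\lesssim r^{p(\gamma\wedge2)}$, and \eqref{eq:hoeff} completes the proof.
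\end{proof}

We turn to the tubes of Example 2. Let $X_1,\dots,X_d$ be independent copies of \eqref{eq:field} and
\[
H(x)=(x_1,\dots,x_d)+c_0\delta\,(X_1(x),\dots,X_d(x)).
\]
By \eqref{eq:holder} we can fix $c_0>0$ so that the second term is bounded by $1/4$ and has Lipschitz constant at most $1/2$. Fix a smooth nonzero $\psi$ supported in $(0,1)^d$ with $|\psi|\le1$. With independent random signs $\omega_k$, put
\[
\psi_k(z)=\psi(z/\delta-k),\qquad G=\sum_{k\in\mathbb Z^d}\omega_k\psi_k .
\]

\begin{lemma}\label{lem:tube}
Let $v=G\circ H$, and let $\tau$ satisfy $0\le\tau\le p-d$, $\tau<d$ and $\gamma\tau\ne p$. Then $\norm v\ge c$ for large $J$, and for $0<\lambda\le\frac12(2\delta)^{-d}$,
\[
\E\exp(\lambda\ip{v,v'})\le\big(1-C\lambda^2\delta^d\,r^{p\wedge\gamma\tau}\big)^{-1}.
\]
\end{lemma}
\begin{proof}
For fixed $(x_{d+1},\dots,x_p)$, the map $H$ is a diffeomorphism of $\R^d$ with Jacobian between $2^{-d}$ and $(3/2)^d$. So the image under $H$ of Lebesgue measure on $[0,1]^p$ has density at most $2^d$ everywhere and at least $(2/3)^d$ on $[\frac14,\frac34]^d$. The lower bound gives $\norm v\ge c$.

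\emph{Step 1: the signs.} Given $H$ and $H'$, we have $\ip{v,v'}=\omega^\top A\omega'$ for the finite matrix $A_{kl}=\ip{\psi_k\circ H,\psi_l\circ H'}$. The functions $\psi_k\circ H$ have disjoint supports and squared norms at most $(2\delta)^d$. Hence the singular values $s_i$ of $A$ satisfy $\lambda s_i\le1/2$. Let $\zeta$ be a standard Gaussian vector. Using $\cosh x\le e^{x^2/2}$ twice, still given $H$ and $H'$,
\[
\E e^{\lambda\omega^\top A\omega'}\le\E e^{\lambda\zeta^\top A\omega'}\le\E e^{\lambda^2|A^\top\zeta|^2/2}=\prod_i(1-\lambda^2s_i^2)^{-1/2}\le\exp\Big(\lambda^2\sum_{k,l}A_{kl}^2\Big).
\]
Writing each $A_{kl}^2$ as a double integral shows that $\sum_{k,l}A_{kl}^2\le\delta^d\int O\,d\mu$, where
\[
O(x,y)=\1\{|H(x)-H(y)|_\infty\le\delta\},\qquad \mu(dx,dy)=\delta^{-d}\,\1\{|H'(x)-H'(y)|_\infty\le\delta\}\,dx\,dy .
\]
We condition on $H'$ and verify the assumptions of Lemma \ref{lem:moment}.

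\emph{Step 2: the bound $\theta_j$.} Let $x\in P\in\mD_j$ and $e_j=2^{-\gamma(J-j)}$. Each coordinate of $H(x)-H(y)$ is an affine function of its own pair $(a_P,b_P)$, with gradient $c_0\delta e_j^{-1}\ell$, where
\[
\ell=\Big(1-\chi_P(y),\ \ 2^j\big\{(x-x_P)-\chi_P(y)(y-x_P)\big\}\Big).
\]
We claim that $|\ell|_\infty\ge|x-y|_\infty/2$. If $y\notin P^+$, the first entry is one. If $y\in P^+$, then $2^j|y-x_P|_\infty\le1$, and the claim follows from
\[
2^j(x-y)=2^j\big\{(x-x_P)-\chi_P(y)(y-x_P)\big\}-(1-\chi_P(y))\,2^j(y-x_P).
\]
In each of the $d$ independent fields, integrate over the coefficient corresponding to the largest entry of $\ell$. For a constant $C\ge1$ this gives
\[
\E_PO(x,y)\le\theta_j(x,y):=\min\big(1,\,Ce_j/|x-y|_\infty\big)^d,
\]
and $\theta_J\equiv1$.

\emph{Step 3: the bound $M_j$.} For fixed $x$ and $(y_{d+1},\dots,y_p)$, the set of $(y_1,\dots,y_d)$ with $|H'(x)-H'(y)|_\infty\le\delta$ has measure $O(\delta^d)$. Therefore
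\[
\int_{\{x\in P\}}\theta_j\,d\mu\lesssim2^{-jp}\int_{[-1,1]^{p-d}}\min(1,e_j/|z|_\infty)^d\,dz\lesssim2^{-jp}e_j^\tau ,
\]
where the last integral is read as one if $d=p$. Indeed, if $p-d<d$ the integral is $O(e_j^{p-d})$. Otherwise $\tau<d\le p-d$, and the integrand is at most the integrable function $(e_j/|z|_\infty)^\tau$. Since $\gamma\tau\neq p$, we get $M\lesssim\sum_j2^{-jp-\gamma\tau(J-j)}\lesssim r^{p\wedge\gamma\tau}$. Lemma \ref{lem:moment} with $a=\lambda^2\delta^d$ finishes the proof.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $(\alpha,\beta,d)$ be regular and $\eta>0$. There are $c>0$ and random functions $f_n\in\G$ such that $\P(\norm{f_n}\ge c\rho_n)\to1$ and, for large $n$,
\[
\norm{f_n}_\infty\le\rho_n,\qquad\E\exp(n\ip{f_n,f_n'})\le1+\eta .
\]
\end{proposition}
\begin{proof}
We treat the two terms of \eqref{eq:rho} in turn and use the construction for the larger one. Below, $c_1>0$ is a small constant.

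\emph{The first term.} This is the classical construction. Choose $r=2^{-J}\asymp n^{-2/(4\alpha^*+p)}$. Let $v$ be a sum of rescaled copies of a smooth bump bounded by one, with one copy inside each cube of $\mD_J$ and independent random signs. Then $\norm v$ is a positive constant and $\E e^{\lambda\ip{v,v'}}\le\exp(\lambda^2r^p/2)$.

Let $\iota$ be smooth and compactly supported with $\iota(z)=z$ on $[-1,1]$. Take $h=(r^\alpha v,0,\dots,0)$. Take $g(z)=r^{\alpha\beta}\iota(z_1/r^\alpha)$ if $\beta\le1$, and $g(z)=\iota(z_1)$ if $\beta>1$. The H\"older norms are bounded, so $f_n=c_1r^{\alpha^*}v\in\G$ by rescaling. For $\lambda=nc_1^2r^{2\alpha^*}$ we have $\lambda^2r^p\asymp c_1^4$, which is as small as we wish.

\emph{The second term.} We choose $v$ and $\gamma$ as follows.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha<2$, then $d^*=p$. Use Lemma \ref{lem:chirp} with $\alpha\vee1<\gamma<2$. Then $r^{p\gamma}=\delta^p$.
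\item If $\alpha>2$ and $d\le m$, then $d^*=2m$. Use Lemma \ref{lem:chirp} with $2<\gamma<\alpha$. Then $r^{2p}=\delta^{2m}$.
\item If $\alpha\ge2$, $d>m$ and $d+m<p$, then $d^*=d+m$. Use Lemma \ref{lem:tube} with $m<\tau<d\wedge(p-d)$, and with $\gamma<\alpha$ so close to $\alpha$ that $\gamma\tau>p$. Then $\delta^dr^p=\delta^{d+m}$.
\item If $\alpha\ge2$, $d>m$ and $d+m>p$, then $d^*=p$. Use Lemma \ref{lem:tube} with $\tau=p-d<m$, and with $\gamma>\alpha$ so close to $\alpha$ that $\gamma\tau<p$. Then $\delta^dr^{\gamma\tau}=\delta^p$.
\end{enumerate}
All remaining cases have $\bar d=p$ and are not regular.

Choose $J$ so that $\delta\asymp n^{-2/(4\beta+d^*)}$, and put $f_n=c_1\delta^\beta v$. In (a) and (b) take $h=(\delta X,0,\dots,0)$ and $g(z)=\delta^\beta\cos(z_1/\delta)$. In (c) and (d) take $g=\delta^\beta G$, and let $h$ be $H$ times a smooth cutoff equal to one on $[0,1]^p$. By \eqref{eq:holder} and rescaling, $f_n\in\G$.

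Put $\lambda=nc_1^2\delta^{2\beta}\asymp c_1^2\delta^{-d^*/2}$. In (c) and (d) we have $d^*<2d$, so $\lambda\delta^d\to0$ and Lemma \ref{lem:tube} applies. In all four cases,
\[
\E\exp(n\ip{f_n,f_n'})\le(1-C\lambda^2\delta^{d^*})^{-1}\le(1-Cc_1^4)^{-1}\le1+\eta
\]
for small $c_1$. The claims about the norms follow from the two lemmas and $|v|\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf-main}

Part (i) follows from Lemmas \ref{lem:est} and \ref{lem:chain} with $\rho=\rho_n$, because $\rho_n^{-\kappa}/n=\rho_n^2$.

For (ii), apply Proposition \ref{prop:lower} with $\eta=1$. The mixture $\bar\P$ is within $1/2$ of $\P_0$ in total variation. For any estimator $T$,
\[
\P_0(T\ge c^2\rho_n^2/2)+\bar\P(T<c^2\rho_n^2/2)\ge1/2 .
\]
So for some $f\in\G$ the error is at least $c^2\rho_n^2/2$ with probability at least $1/4-o(1)$. Next, consider the constant functions $R/2$ and $R/2+n^{-1/2}$. Their laws are within $1/2$ in total variation, and their squared norms differ by at least $Rn^{-1/2}$. The same argument gives the term $n^{-1/2}$.

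Finally, let $(\alpha,\beta,d)$ be irregular. There are regular parameters arbitrarily close to it with both smoothness indices smaller, and others with both larger. The classes are nested up to a change of radius, and $\kappa$ is continuous in $(\alpha,\beta)$. Apply (i) to the larger class and (ii) to the smaller one. \qed

\subsection{Proof of Theorem \ref{thm:balls}}\label{sec:pf-balls}

(i) Condition on $\hat f$ and put $\Delta=\norm{f-\hat f}$. Take the chain of Lemma \ref{lem:chain} with $\rho=\rho_n$, and place the one-element family $\{\operatorname{span}\hat f\}$ in front. This changes $\Gamma$ by at most a constant factor, and $f-\hat f$ is within $C\rho_n$ of one of the resulting spaces.

Subtract $\hat f$ from the second observation, and let $\tilde\Psi$ be the estimator of Lemma \ref{lem:est}. Its linear term is $2\Delta Z\sqrt{2/n}$ with $Z$ standard normal, which is at most $\Delta^2/2+4Z^2/n$ in absolute value. Since $1/n\le\rho_n^2$,
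\[
|\tilde\Psi-\Delta^2|\le\Delta^2/2+\mathcal R,\qquad \mathcal R\ge0,\qquad\E\mathcal R\le C_1\rho_n^2 .
\]
Take $\hat r^2=2(\tilde\Psi+C_1\rho_n^2/\eta)_+$. Then $\Delta\le\hat r$ whenever $\mathcal R\le C_1\rho_n^2/\eta$, and Markov's inequality gives the coverage. The bound on $\E\hat r^2$ follows from the same display.

(ii) Apply Proposition \ref{prop:lower} so that $\bar\P$ is within $\eta$ of $\P_0$ in total variation. The event that $C_n$ contains a function of norm at least $c\rho_n$ has $\bar\P$-probability at least $1-\eta-o(1)$. It therefore has $\P_0$-probability at least $1-2\eta-o(1)$. Also $\P_0(0\in C_n)\ge1-\eta$. When both events occur, the diameter is at least $c\rho_n$. \qed

\subsection{Proof of Theorem \ref{thm:bvm}}\label{sec:pf-bvm}

All estimates below are uniform in $f_0\in\G$ and in the design. We write $\ell_n(f)=-\frac n2\norm{\Y-f}_n^2$. By assumption, there is $a\in(1/4,3/8)$ such that $n^a\xi_n$ tends to zero as a power of $n$. Put
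\[
\zeta_n=n^{-a},\qquad s_n=n\zeta_n^2\log n,\qquad\eta_n=\zeta_n\log^3n .
\]
Then $K\log n=o(n\zeta_n^2)$, $s_n=o(\sqrt n)$ and $\eta_n=o(n^{-1/4})$.

We use two facts from \citet{sh} about networks with parameters in $[-1,1]$.
\begin{itemize}
\item For integers $k\geq1$ and $N$ large, every function in a $\gamma$-H\"older ball on $[0,1]^q$ is uniformly within $C(N2^{-k}+N^{-\gamma/q})$ of a network with depth $O(k)$, width $O(N)$ and $O(Nk)$ nonzero parameters (Theorem 5 there).
\item For depth $L$ and layer sizes $p_0,\dots,p_{L+1}$, changing every parameter by at most $u$ changes the output on the unit cube by at most $u(L+1)\prod_l(p_l+1)$ (proof of Lemma 5 there).
\end{itemize}

\paragraph{Prior Mass} Rescale the range of $h$ to $[0,1]^d$, and apply the first fact to $g$ and the components of $h$, with $N\asymp n\xi_n^2$ and $k$ a large multiple of $\log n$. Clip the inner networks to $[0,1]$, compose, and pad to depth $L$ with identity layers. The result has width $O(n\xi_n^2)$ and $O(n\xi_n^2\log n+L)$ nonzero parameters, and it is within $C\xi_n$ of $f_0$.

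By the second fact, a perturbation of these parameters by $e^{-CL\log n}$ changes the output by at most $1/n$. The prior probability of this width, pattern and neighborhood is at least $\exp(-Cn\xi_n^2\log^5n)$. Also $\norm{\Lambda-\mathrm{id}}_\infty\le2\max_k|w_k|$, which is at most $\zeta_n/2$ with probability at least $e^{-CK\log n}$. Hence, for large $n$,
\[
\Pi(\norm{f-f_0}_\infty\le\zeta_n)\ge e^{-n\zeta_n^2}.
\]
Restrict the prior to this set and apply Jensen's inequality. The averaged log-likelihood ratio is Gaussian with mean at least $-n\zeta_n^2/2$ and variance at most $n\zeta_n^2$. So, with probability tending to one,
\begin{equation}\label{eq:evidence}
\int e^{\ell_n(f)-\ell_n(f_0)}\,d\Pi\ge e^{-2n\zeta_n^2}.
\end{equation}

\paragraph{The Direction of the Shift} Let $\F_n=\{N\le s_n,\ s\le s_n,\ |w|^2\le s_n\}$ and $\Lambda_k=\Lambda(z_k)$. On $\F_n$,
\begin{equation}\label{eq:link}
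\norm{\Lambda-\mathrm{id}}_\infty\le2n^{-1/4}|w|=o(1),\qquad|\Lambda_k-\Lambda_{k-1}|\le\frac CK+\frac{|w_k|}{n^{1/4}\sqrt K}\lesssim K^{-1/2}.
\end{equation}
Choose $\psi\in C^2(\R)$ that equals $\varphi'$ on $[-R,R]$ and is supported in $[-R-1,R+1]$. Let $I_\Lambda$ interpolate $\psi\circ\Lambda$ linearly between the knots and be constant outside them. Put
\[
a_f=I_\Lambda\circ f^{DL},\qquad a_0=\varphi'(f_0)=\psi(f_0).
\]
By \eqref{eq:link}, both $I_\Lambda$ and $\psi\circ\Lambda$ vanish outside $[z_0,z_K]$. Between two knots they differ by at most $\norm{\psi''}_\infty|\Lambda_k-\Lambda_{k-1}|^2\lesssim1/K$. So, on $\F_n$,
\begin{equation}\label{eq:af}
\norm{a_f-a_0}_n\lesssim n^{-1/4}+\norm{f-f_0}_n .
\end{equation}

\paragraph{Posterior Concentration} The set $\F_n$ contains $e^{O(s_n\log n)}$ architectures and patterns. For each, $f$ and $a_f$ are Lipschitz functions of $O(s_n)$ polynomially bounded parameters, with constant $e^{O(L\log n)}$ in the supremum norm. So the functions $D=f-f_0$ and $D=a_f-a_0$ have a uniform $n^{-1}$-net of log-cardinality $O(s_n\log^3n)=o(n\eta_n^2)$. Take a Gaussian union bound over the net and use $\norm\epsilon_n\le2$. With probability tending to one, all these functions satisfy
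\begin{equation}\label{eq:noise}
|\ip{\epsilon,D}_n|\le\eta_n\norm D_n+\eta_n^2 .
\end{equation}
We work on the event where \eqref{eq:evidence} and \eqref{eq:noise} hold. Define
\[
A_n=\F_n\cap\{\norm{f-f_0}_n\le5\eta_n\},\qquad A_n^-=\F_n\cap\{|w|^2\le s_n/4,\ \norm{f-f_0}_n\le4\eta_n\}.
\]
The set $\F_n^c\cup\{|w|^2>s_n/4\}$ has prior mass at most $e^{-cs_n}$. By Markov's inequality and \eqref{eq:evidence}, its posterior mass is $o_P(1)$. On $\F_n\cap\{\norm{f-f_0}_n>4\eta_n\}$, inequality \eqref{eq:noise} gives $\ell_n(f)-\ell_n(f_0)\le-3n\eta_n^2$. Hence $\Pi(A_n^-\mid\Y)=1-o_P(1)$.

\paragraph{Change of Measure} Fix $t\in\R$. Let $S_t$ leave $f^{DL}$ unchanged and replace each $\Lambda_k$ by $\Lambda_k-t\psi(\Lambda_k)/\sqrt n$. The vector $(\Lambda_k)$ is an invertible affine function of $w$. So for large $n$ this defines a diffeomorphism $w\mapsto w^t$ with Jacobian
\[
\prod_{k=0}^K\big(1-t\psi'(\Lambda_k)/\sqrt n\big)=e^{O(K/\sqrt n)}=1+o(1).
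\]
It sends $f$ to $f_t=f-ta_f/\sqrt n$. For every $w$ we have $|w_0^t-w_0|\lesssim n^{-1/4}$ and, for $k\ge1$,
\[
|w_k^t-w_k|\lesssim n^{-1/4}\sqrt K\,|\Lambda_k-\Lambda_{k-1}|\lesssim n^{-1/4}K^{-1/2}+n^{-1/2}|w_k| .
\]
Thus $|w^t-w|\lesssim n^{-1/4}+n^{-1/2}|w|$. On $\F_n$ this gives $\big||w^t|^2-|w|^2\big|\lesssim n^{-1/4}\sqrt{s_n}=o(1)$, so the prior density changes by a factor $1+o(1)$. Together with $\norm{f_t-f}_\infty\lesssim n^{-1/2}$, the same bound shows that $S_tA_n\supset A_n^-$ for large $n$.

On $A_n$, \eqref{eq:af} and \eqref{eq:noise} give $\sqrt n\,|\ip{a_f-a_0,f-\Y}_n|\lesssim n^{1/4}\eta_n=o(1)$. Taylor's formula gives $\Psi_\varphi(f)-\hat\Psi=\ip{a_0,f-\Y}_n+O(\eta_n^2)$. So, uniformly on $A_n$,
\[
\ell_n(f_t)-\ell_n(f)=t\sqrt n\ip{a_f,f-\Y}_n-\frac{t^2}2\norm{a_f}_n^2=t\sqrt n\big(\Psi_\varphi(f)-\hat\Psi\big)-\frac{t^2V_0}2+o(1).
\]
Changing variables by $S_t$, we obtain
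\[
\int_{A_n}e^{t\sqrt n(\Psi_\varphi(f)-\hat\Psi)}\,d\Pi(\cdot\mid\Y)=e^{t^2V_0/2+o(1)}\,\Pi(S_tA_n\mid\Y)=e^{t^2V_0/2}\big(1+o_P(1)\big).
\]
Take any sequence of regression functions and designs, and pass to a subsequence along which the bounded sequence $V_0$ converges. Convergence of the Laplace transforms in probability, for every $t$, implies weak convergence in probability \citep{cr}. Since $\Pi(A_n\mid\Y)\to1$ in probability, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:nobvm}}\label{sec:pf-nobvm}

The assumption says that $\kappa>2$. By passing to a subclass with slightly larger smoothness indices, we may assume the parameters are regular. Then $\vartheta_n=n^{-1/4}/\rho_n\to0$. Take $f_n$ from Proposition \ref{prop:lower} with $\eta=1$, and put $u=\vartheta_nf_n$. We have $\norm u_\infty\le n^{-1/4}$, and $\sqrt n\norm u^2\ge c^2$ with probability tending to one. Jensen's inequality gives $\E e^{n\ip{u,u'}}\le2^{\vartheta_n^2}\le2$.

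Choose $z\in(-R,R)$ with $\varphi''(z)\ne0$. Since $\vartheta_n\to0$, the function $z+u$ belongs to the original class $\G$ for large $n$. Let $\P_z$ be the law of the design and responses under $f_0\equiv z$, and let $\bar\P$ be the mixture over $f_0=z+u$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E_z\Big(\frac{d\bar\P}{d\P_z}\Big)^2=\E\Big(\int e^{uu'}\Big)^n\le\E\Big(1+\ip{u,u'}+\frac1n\Big)^n\le2e .
\]
By the Cauchy--Schwarz inequality, events whose $\P_z$-probability tends to zero also have $\bar\P$-probability tending to zero.

Suppose that some sequence of priors satisfies the uniform BvM theorem, and let $T$ be a posterior median of $\Psi_\varphi(f)$. Since $V_0$ is bounded, $\sqrt n(T-\hat\Psi)\to0$ in probability, uniformly over $\G$. Let $\bar Y$ be the mean response. At $f_0=z+u$, Taylor's formula gives
\begin{align*}
\hat\Psi&=\frac1n\sum_{i=1}^n\big\{\varphi(z+u(x_i))+\varphi'(z+u(x_i))\,\epsilon_i\big\}\\
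&=\varphi(z)+\varphi'(z)(\bar Y-z)+\tfrac12\varphi''(z)\norm u_n^2+O_P(n^{-3/4}),
\end{align*}
and $\norm u_n^2=\norm u^2+O_P(1/n)$. Now consider the statistic
\[
\sqrt n\,\big|T-\varphi(z)-\varphi'(z)(\bar Y-z)\big| .
\]
Under $\P_z$ it tends to zero in probability. Under $\bar\P$ it exceeds $c^2|\varphi''(z)|/4$ with probability tending to one. This contradicts the previous paragraph. \qed

\end{document}
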